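\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\scrH}{\mathcal{H}}
\newcommand{\scrG}{\mathcal{G}}
\newcommand{\scrC}{\mathcal{C}}
\newcommand{\scrZ}{\mathcal{Z}}
\newcommand{\frM}{\mathfrak{M}}
\newcommand{\opA}{\mathsf{A}}
\newcommand{\opB}{\mathsf{B}}
\newcommand{\opD}{\mathsf{D}}
\newcommand{\opG}{\mathsf{G}}
\newcommand{\opM}{\mathsf{M}}
\newcommand{\opT}{\mathsf{T}}
\newcommand{\NC}{\mathsf{N}}
\newcommand{\res}{\mathsf{J}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\eqdef}{\triangleq}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Id}{Id}
\DeclarePairedDelimiter{\inner}{\langle}{\rangle}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\newtheorem{theorem}{Theorem}
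\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}

\title{Penalty dynamics for constrained variational inequalities\\ without constraint qualifications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence theorems for penalty methods applied to $0\in\opA(x)+\opD(x)+\NC_{\scrC}(x)$ assume that $\opA+\NC_{\scrC}$ is maximally monotone. We determine what happens when one only knows that a solution exists. Consider forward-backward or forward-backward-forward dynamics with step size $\lambda$, Tikhonov parameter $\eps$ and penalty $\frac{\beta}{2}\dist(\cdot,\scrC)^2$, where $\eps\beta$ has a limit in $[0,\infty]$. The trajectories converge to a solution of every solvable problem if and only if this limit is positive and finite and $\int\lambda\eps=\infty$. The convergence is then strong. In the usual regimes, even the averaged trajectories can diverge in dimension two or three, and so can the averages in Passty's ergodic theorem. For constraints described by a general cocoercive operator, we remove the maximality assumption by tying the resolvent parameter to $\eps$. The same balance yields a resolvent splitting without lifting that converges strongly to a zero of any finite sum of maximally monotone operators that has one.
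\end{abstract}

\noindent\textbf{Keywords:} Penalty dynamics, Tikhonov regularization, constraint qualifications, operator splitting.\\
\textbf{MSC Classification:} 37L05, 47H05, 49J40, 65K15.

\section{Introduction}\label{sec:intro}

Throughout, $\scrH$ is a real Hilbert space. We study the following inclusion.

\begin{problem}
The data are
\begin{itemize}
\item a maximally monotone operator $\opA:\scrH\to2^{\scrH}$;
\item a monotone, $\frac1\eta$-Lipschitz operator $\opD:\scrH\to\scrH$;
\item a $\mu$-cocoercive operator $\opB:\scrH\to\scrH$ with $\scrC\eqdef\zer(\opB)\neq\varnothing$.
\end{itemize}
The task is to solve
\begin{equation}\label{eq:P}\tag{P}
0\in\opA(x)+\opD(x)+\NC_{\scrC}(x).
\end{equation}
\end{problem}

We call \eqref{eq:P} \emph{solvable} if it has a solution, and \emph{qualified} if $\opA+\NC_{\scrC}$ is maximally monotone. Methods that carry dual information, such as Douglas--Rachford or primal-dual splitting \cite{BauCom,BAC}, require only solvability. For penalty methods with a general monotone $\opA$, the convergence theorems known to us also require qualification \cite{AC,ACP,BotCse,PQS,QSP}. This assumption concerns the whole graph of the sum, and the standard criteria for it are interiority conditions. We ask whether penalty dynamics can do without it.

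\begin{example}[Degenerate constraints]
Let $\opA$ be the normal cone of a disc in $\R^2$, let $\opD=0$, and let $\scrC$ be a tangent line. The point of contact solves \eqref{eq:P}, but the problem is not qualified.
\end{example}

\begin{example}[Linear inverse problems]\label{ex:inverse}
Let $\opA=\partial f$ and $\scrC=\{x:Kx=b\}$, where $K$ is bounded and linear. The customary source condition asks that $\partial f(x)$ meet the range of $K^*$ at one point $x\in\scrC$. It gives solvability. Qualification asks for the subdifferential sum rule at every point.
\end{example}

\subsection*{Our approach}

Peypouquet, Qu and Staudigl \cite{PQS} approach \eqref{eq:P} through the vector field
\begin{equation}\label{eq:Vold}
V_t(x)=\opD(x)+\eps(t)x+\beta(t)\opB(x),\qquad \eps(t)\to0,\quad\beta(t)\to\infty.
\end{equation}
With $p(t)\eqdef\res_{\lambda(t)\opA}\big(x(t)-\lambda(t)V_t(x(t))\big)$, their two systems are
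\begin{align}
\dot x(t)&=p(t)-x(t),\tag{FB}\label{eq:FB}\\
\dot x(t)&=p(t)-x(t)+\lambda(t)\big[V_t(x(t))-V_t(p(t))\big].\tag{FBF}\label{eq:FBF}
\end{align}
Whenever we use \eqref{eq:FB}, we assume that $\opD$ is $\eta$-cocoercive. In \cite{PQS} the parameters satisfy $\eps\beta\to\infty$, so that the Tikhonov term dominates the penalization error and selects the least-norm solution.

We keep the two effects of the same order instead. If $\opB=\Id-\Pi_{\scrC}$, then $\beta\opB=(\NC_{\scrC}^{-1}+\beta^{-1}\Id)^{-1}$. The penalty is thus a Tikhonov term of size $1/\beta$ acting on a multiplier. When $\eps\beta$ has a positive finite limit, the point and its multiplier are regularized at the same rate. The relevant operator is then the Kuhn--Tucker operator, which is maximally monotone whether or not \eqref{eq:P} is qualified. The multiplier is never a state variable of the dynamics.

\subsection*{Contributions and related literature}

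Our main result, Theorem~\ref{th:iff}, classifies the parameter regimes of \eqref{eq:FB} and \eqref{eq:FBF} for $\opB=\Id-\Pi_{\scrC}$. Assume that $\int\lambda=\infty$ and that $c=\lim\eps\beta$ exists in $[0,\infty]$. The following cases are exhaustive.
\begin{center}
\begin{tabular}{ll}
\toprule
Parameters & Behavior on solvable problems\\
\midrule
$0<c<\infty$ and $\int\lambda\eps=\infty$ & strong convergence to a solution, always\\
$c=\infty$ and $\int\lambda\eps=\infty$ & averages can oscillate in $\R^2$, with a unique solution\\
$c=0$ and $\int\lambda/\beta=\infty$ & trajectories can tend to infinity in $\R^2$\\
$\int\lambda\eps<\infty$ and $\int\lambda/\beta<\infty$ & averages can oscillate in $\R^3$\\
\bottomrule
\end{tabular}
\end{center}
The second row is the regime of the strong convergence theorems in \cite{PQS}. The last row is the regime of the Attouch--Czarnecki condition \cite{AC}, used for the ergodic theorems in \cite{BotCse,PQS}. Qualification therefore cannot be dropped in either regime. We prove three further results.

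\begin{enumerate}
\item For a general cocoercive $\opB$, replacing $\opA$ by its Yosida approximation of index $\eps(t)$ gives strong convergence without qualification (Corollary~\ref{cor:general}). We keep a Fitzpatrick gap condition of the type used in \cite{PQS}. Coercivity of $\opB$ and bounds on $\dot\eps$ and $\dot\beta$ are not needed.
\item Our limit minimizes a joint norm of the point and its multiplier. Some change of selection is unavoidable: every method that depends continuously on the data, and finds the least-norm solution of all qualified problems, diverges on a solvable problem in $\R^2$ (Theorem~\ref{th:baire}).
\item The iteration $x_{k+1}=\res_{\lambda_k\opA_m}\cdots\res_{\lambda_k\opA_1}\big((1-\lambda_k^2)x_k\big)$, with $\lambda_k\downarrow0$ and $\sum\lambda_k^2=\infty$, converges strongly to a zero of $\opA_1+\dots+\opA_m$ whenever there is one (Theorem~\ref{th:product}). Passty \cite{Passty} proved weak convergence of averages for products of resolvents, assuming that the sum is maximal; see also \cite{Bianchi}. We show that his theorem is false without that assumption (Proposition~\ref{prop:ergodic}).
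\end{enumerate}

The closest works are \cite{PQS} and its inertial sequel \cite{QSP}. The latter also assumes qualification, and obtains strong convergence when the least-norm solution is interior to $\dom(\opA)$. The Kuhn--Tucker operator \cite{BAC} and the reading of a quadratic penalty as a dual regularization are classical. Cominetti, Peypouquet and Sorin \cite{CPS} proved strong convergence of the Tikhonov flow of a fixed maximally monotone operator for nonintegrable $\eps$ of bounded variation. For primal-dual flows, this type of result gives least-norm saddle points \cite{BCNR}. Those flows have a differential equation for the multiplier, and ours do not. Our Lyapunov function uses a comparison with a fixed point of the Tikhonov path, a familiar device in the analysis of Halpern's iteration \cite{Halpern}.

\subsection*{Organization of the paper}

Section~\ref{sec:prelims} sets up a common format for our results and proves two approximation lemmas. Section~\ref{sec:dynamics} establishes strong convergence. Section~\ref{sec:necessity} treats the other regimes and completes the classification. Section~\ref{sec:applications} contains applications to operator splitting. The counterexample to ergodic convergence is built in Appendix~\ref{sec:appendix}.

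\section{Preliminaries}\label{sec:prelims}

For a maximally monotone operator $\opM$, we write $\res_{\opM}=(\Id+\opM)^{-1}$ and $\opM_\delta=\frac1\delta(\Id-\res_{\delta\opM})$. The Yosida approximation $\opM_\delta$ is monotone and $\frac1\delta$-Lipschitz, and $u=\opM_\delta(x)$ is equivalent to $u\in\opM(x-\delta u)$. The symbols $\NC_K$, $\Pi_K$ and $\sigma_K$ stand for the normal cone, the projection and the support function of a nonempty closed convex set $K$. The next facts can be found in \cite[Chapters 20, 23 and 25]{BauCom} and \cite{Rock}.

\begin{fact}\label{fact:max}
Let $\opM$ be maximally monotone. Its graph is sequentially closed in the weak$\times$strong topology, and $\zer(\opM)$ is closed and convex. A point $z$ is a zero if and only if $\inner{w,\zeta-z}\ge0$ for all $(\zeta,w)\in\gr(\opM)$. If $\zer(\opM)\ne\varnothing$, then $\res_{s\opM}(q)\to\Pi_{\zer(\opM)}(q)$ strongly as $s\to\infty$, for every $q$.
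\end{fact}

\begin{fact}\label{fact:sum}
Adding an everywhere defined, continuous monotone map preserves maximal monotonicity. If $F$ is monotone and continuous on a nonempty closed convex set $K$, then $F+\NC_K$ is maximally monotone.
\end{fact}

\subsection{Kuhn--Tucker pairs and the central funnel}

One proof will cover several ways of splitting \eqref{eq:P}. For this purpose we use the following format.

\begin{problem}
Let $\opA_0$ and $\opG$ be maximally monotone operators on $\scrH$ and on a Hilbert space $\scrG$, respectively. Let $L:\scrH\to\scrG$ be bounded and linear, and let $\opB_0$ be $\mu$-cocoercive with $\scrC_0\eqdef\zer(\opB_0)\ne\varnothing$. Solve
\begin{equation}\label{eq:P0}
0\in\opA_0(x)+\opD(x)+\NC_{\scrC_0}(x)+L^*\opG(Lx).
\end{equation}
\end{problem}

The associated dynamics are \eqref{eq:FB} and \eqref{eq:FBF}, with $\opA_0$ in place of $\opA$ and with
\begin{equation}\label{eq:V}
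V_t(x)\eqdef\opD(x)+\eps(t)x+\beta(t)\opB_0(x)+L^*\opG_{\delta(t)}(Lx).
\end{equation}
Problem \eqref{eq:P} can be put in this format in three ways:
\begin{itemize}
\item[(I)] $\opA_0=\opA$, $\opB_0=0$, $\opG=\NC_{\scrC}$, $L=\Id$, $\delta=1/\beta$. This gives \eqref{eq:Vold} with $\opB=\Id-\Pi_{\scrC}$.
\item[(II)] $\opA_0=0$, $\opB_0=\opB$, $\opG=\opA$, $L=\Id$, $\delta=\eps$. This gives the dynamics of Corollary~\ref{cor:general}.
\item[(III)] $\opA_0=\opA$, $\opB_0=\opB$, $\scrG=\{0\}$, $\delta=\eps$. This is the setting of \cite{PQS}.
\end{itemize}

\begin{assumption}\label{ass:standing}
The operator $\opA_0+\NC_{\scrC_0}$ is maximally monotone.
\end{assumption}

\emph{This assumption holds automatically in settings (I) and (II)}, because one of the two summands vanishes. It places no condition on $\opG$ or $L$. Setting (III) will only serve to construct a counterexample.

The Kuhn--Tucker operator on $\scrH\times\scrG$ is
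\[
\opT(x,u)\eqdef\big(\opA_0(x)+\opD(x)+\NC_{\scrC_0}(x)+L^*u\big)\times\big(\opG^{-1}(u)-Lx\big).
\]
It is maximally monotone by Fact~\ref{fact:sum}. Put $\scrZ\eqdef\zer(\opT)$. Then $x$ solves \eqref{eq:P0} if and only if $(x,u)\in\scrZ$ for some $u$. Every $(\zeta,w)\in\gr(\opT)$ can be written as $\zeta=(v,\nu)$ and $w=(w_1,w_2)$, with
\begin{equation}\label{eq:test}
w_1=a+\opD(v)+n+L^*\nu,\qquad a\in\opA_0(v),\quad n\in\NC_{\scrC_0}(v),\quad \nu\in\opG(Lv+w_2).
\end{equation}

The zeros of the regularized operators form what \cite{PQS} calls the central funnel. In setting (I), $x$ is the zero of $\opA+V_t$ exactly when $0\in\opT(x,u)+(\eps x,u/\beta)$ for some $u$. Hence the curves $\eps\beta=c$ in the funnel are the first components of weighted Tikhonov paths of $\opT$.

\subsection{Two approximation lemmas}

The first lemma shows that a supporting half-space of $\scrZ$ can be approximated using a single element of $\gr(\opT)$.

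\begin{lemma}\label{lem:support}
Let $z^*\in\scrZ$ and $-r\in\NC_{\scrZ}(z^*)$. For every $\theta>0$ there are $s>0$ and $(\zeta,w)\in\gr(\opT)$ such that
\[
-\inner{r,z-z^*}-s\inner{w,z-\zeta}\le\theta\big(1+\norm{z-z^*}^2\big)\qquad\forall z\in\scrH\times\scrG.
\]
\end{lemma}

\begin{proof}
Take $\zeta=\res_{s\opT}(z^*-r)$ and put $e=\zeta-z^*$, so that $w=-(r+e)/s\in\opT(\zeta)$. The left-hand side equals
\[
\inner{e,z-z^*}-\inner{r,e}-\norm{e}^2\le\norm{e}\big(\norm{z-z^*}+\norm{r}\big).
\]
Since $\Pi_{\scrZ}(z^*-r)=z^*$, Fact~\ref{fact:max} gives $e\to0$ as $s\to\infty$.
\end{proof}

\begin{lemma}\label{lem:penalty}
For every $(v,n)\in\gr(\NC_{\scrC_0})$,
\[
\lim_{\beta\to\infty}\ \sup_{y\in\scrH}\frac{\inner{n-\beta\opB_0(y),y-v}}{1+\norm{y-v}^2}=0.
\]
\end{lemma}

\begin{proof}
The supremum is nonnegative. Suppose that the quotient is at least $\theta>0$ at points $y_j$, for parameters $\beta_j\to\infty$. Cocoercivity gives
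\[
\theta\big(1+\norm{y_j-v}^2\big)+\beta_j\mu\norm{\opB_0(y_j)}^2\le\inner{n,y_j-v}.
\]
Thus $(y_j)$ is bounded and $\opB_0(y_j)\to0$. A weak cluster point $\bar y$ lies in $\scrC_0$ and satisfies $\inner{n,\bar y-v}\ge\theta$. This contradicts $n\in\NC_{\scrC_0}(v)$.
\end{proof}

Without the denominator, the supremum is the usual Fitzpatrick gap
\[
\Gamma_\beta(v,n)\eqdef\sup_{y\in\scrH}\inner{n-\beta\opB_0(y),y-v}
=\beta\big[\varphi_{\opB_0}(v,n/\beta)-\sigma_{\scrC_0}(n/\beta)\big],
\]
where $\varphi_{\opB_0}$ is the Fitzpatrick function. If $\opB_0=0$, then $n=0$ and the gap vanishes.

\section{Balanced penalty dynamics}\label{sec:dynamics}

The field \eqref{eq:V} is monotone and Lipschitz, with constant
\[
\Lambda(t)\eqdef\frac1\eta+\eps(t)+\frac{\beta(t)}{\mu}+\frac{\norm{L}^2}{\delta(t)}.
\]
The term $\beta/\mu$ is omitted when $\opB_0=0$. For continuous parameters, the Cauchy--Lipschitz theorem gives a unique global $C^1$ trajectory of either system from every initial point.

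\begin{assumption}\label{ass:params}
The functions $\lambda,\eps,\beta,\delta:\R_{\ge0}\to\R_{>0}$ are continuous, and:
\begin{itemize}
\item[(i)] $\eps$ is locally absolutely continuous and non-increasing, $\eps\to0$, $\lambda\to0$ and $\beta\to\infty$;
\item[(ii)] $\eps(t)/\delta(t)\to c$ for some $c\in(0,\infty)$;
\item[(iii)] $\int_0^\infty\lambda\eps\dif t=\infty$, and there is $\kappa>0$ such that $\lambda(t)\Lambda(t)\le1-\kappa$ for all large $t$.
\end{itemize}
\end{assumption}

\subsection{Energy estimate}

Let $y(t)\eqdef x(t)$ for \eqref{eq:FB}, and $y(t)\eqdef p(t)$ for \eqref{eq:FBF}. For both systems,
\begin{equation}\label{eq:incl}
-\dot x/\lambda-V_t(y)\in\opA_0(p).
\end{equation}
Define
\[
u(t)\eqdef\opG_{\delta(t)}(Ly(t)),\qquad z(t)\eqdef(y(t),u(t)),\qquad E_v(t)\eqdef\tfrac12\norm{x(t)-v}^2.
\]

\begin{lemma}\label{lem:energy}
Let $(\zeta,w)$ be as in \eqref{eq:test}. Whenever $\lambda\Lambda\le1-\kappa$,
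\begin{equation}\label{eq:energy}
\begin{aligned}
\dot E_v+\kappa\norm{x-y}^2\le\lambda\Big[&-\inner{w,z-\zeta}-\eps\inner{v,y-v}-\delta\inner{\nu,u-\nu}
-\frac\eps2\norm{y-v}^2-\frac\delta2\norm{u-\nu}^2\\
&+\inner[\big]{n-\tfrac\beta2\opB_0(y),y-v}+\frac\lambda2\norm{w_1-n+\eps v}^2\Big].
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Put $f=a+V_t(y)$. Then $f=(w_1-n+\eps v)+f_0$, where
\[
f_0=\opD(y)-\opD(v)+\beta\opB_0(y)+\eps(y-v)+L^*(u-\nu).
\]
Let $S$ be the following sum of four nonnegative terms:
\[
S=\inner{\opD(y)-\opD(v),y-v}+\beta\inner{\opB_0(y),y-v}+\eps\norm{y-v}^2+\delta\norm{u-\nu}^2.
\]
Since $u\in\opG(Ly-\delta u)$ and $\nu\in\opG(Lv+w_2)$, we have
$\inner{u-\nu,L(y-v)}\ge\inner{w_2+\delta u,u-\nu}$. Consequently,
\begin{equation}\label{eq:f}
\inner{f,y-v}\ge\inner{w,z-\zeta}-\inner{n,y-v}+\eps\inner{v,y-v}+\delta\inner{\nu,u-\nu}+S.
\end{equation}
By \eqref{eq:incl} and the monotonicity of $\opA_0$,
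\[
\dot E_v\le-\lambda\inner{f,p-v}+\inner{\dot x,x-p}.
\]

For \eqref{eq:FBF} we have $y=p$ and $\inner{\dot x,x-p}\le-(1-\lambda\Lambda)\norm{x-p}^2$. So \eqref{eq:energy} follows from \eqref{eq:f}.

For \eqref{eq:FB} we have $y=x$ and $p=x+\dot x$, whence
\[
\dot E_v\le-\lambda\inner{f,y-v}-\lambda\inner{f,\dot x}-\norm{\dot x}^2\le-\lambda\inner{f,y-v}+\frac{\lambda^2}4\norm{f}^2.
\]
The Cauchy--Schwarz inequality and cocoercivity give
\[
\norm{f_0}^2\le\Lambda\big(\eta\norm{\opD(y)-\opD(v)}^2+\beta\mu\norm{\opB_0(y)}^2+\eps\norm{y-v}^2+\delta\norm{u-\nu}^2\big)\le\Lambda S.
\]
Therefore $\frac{\lambda^2}4\norm f^2\le\frac{\lambda^2}2\norm{w_1-n+\eps v}^2+\frac\lambda2S$, and \eqref{eq:f} again yields \eqref{eq:energy}.
\end{proof}

\subsection{Strong convergence of the trajectories}

\begin{theorem}\label{th:main}
Let Assumptions \ref{ass:standing} and \ref{ass:params} hold, and let $x$ be a trajectory of \eqref{eq:FB} or \eqref{eq:FBF} for the field \eqref{eq:V}.
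\begin{itemize}
\item[(a)] Suppose that \eqref{eq:P0} has a solution, and let $z^*=(x^*,u^*)$ minimize $\norm x^2+\frac1c\norm u^2$ over $\scrZ$. If $\opB_0\ne0$, suppose also that
\begin{equation}\label{eq:gap}
\Gamma_{\beta(t)/2}(x^*,n^*)=o(\eps(t))
\end{equation}
for some $n^*\in\NC_{\scrC_0}(x^*)$ with $-n^*\in\opA_0(x^*)+\opD(x^*)+L^*u^*$. Then, as $t\to\infty$,
\[
\norm{x(t)-x^*}\to0\qquad\text{and}\qquad\frac{\int_0^t\lambda\eps\norm{u-u^*}^2}{\int_0^t\lambda\eps}\to0.
\]
\item[(b)] If \eqref{eq:P0} has no solution, then $t\mapsto z(t)$ is unbounded.
\end{itemize}
\end{theorem}

\begin{proof}
All differential inequalities below hold for almost every sufficiently large $t$. Fix any $(\zeta,w)\in\gr(\opT)$. In \eqref{eq:energy}, the four terms following $-\inner{w,z-\zeta}$ add up to at most $\frac\eps2\norm v^2+\frac\delta2\norm\nu^2$. Since $\eps,\delta,\lambda\to0$, Lemma~\ref{lem:penalty} gives
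\begin{equation}\label{eq:E2}
\dot E_v\le\lambda\big[-\inner{w,z-\zeta}+o(1)(1+\norm z^2)\big].
\end{equation}

(b) Suppose that $z$ is bounded. Its $\lambda$-weighted averages have a weak cluster point $\bar z$ as $t\to\infty$. Integrate \eqref{eq:E2} and divide by $\int_0^t\lambda\to\infty$. This gives $\inner{w,\zeta-\bar z}\ge0$ for every $(\zeta,w)\in\gr(\opT)$. Hence $\bar z\in\scrZ$.

(a) If $\opB_0=0$, put $n^*=0$. Otherwise, evaluating the supremum that defines the gap at $x^*+\mu n^*/\beta$ gives
\[
\Gamma_{\beta/2}(x^*,n^*)\ge\frac{\mu}{2\beta}\norm{n^*}^2\ge\frac\lambda2\norm{n^*}^2.
\]
In both cases, the last two terms in the bracket of \eqref{eq:energy}, taken at $(\zeta,w)=(z^*,0)$, are bounded above by $o(\eps)$. Put $r=(x^*,u^*/c)$ and $\omega=\frac12\min\{1,1/c\}$. Using $\delta/\eps\to1/c$, we obtain
\begin{equation}\label{eq:E1}
\dot E_{x^*}+\kappa\norm{x-y}^2\le\lambda\eps\big[-\inner{r,z-z^*}-\omega\norm{z-z^*}^2+o(1)(1+\norm{z-z^*}^2)\big].
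\end{equation}

The optimality of $z^*$ means that $-r\in\NC_{\scrZ}(z^*)$. Fix $\theta\in(0,\omega/4]$, and take $s$, $\zeta=(v,\nu)$ and $w$ from Lemma~\ref{lem:support}. Our Lyapunov function is
\[
W(t)\eqdef E_{x^*}(t)+s\,\eps(t)E_v(t).
\]
Add $s\eps$ times \eqref{eq:E2} to \eqref{eq:E1}. Since $\dot\eps\le0$, Lemma~\ref{lem:support} yields
\[
\dot W+\kappa\norm{x-y}^2\le\lambda\eps\big[2\theta(1+\norm{z-z^*}^2)-\omega\norm{z-z^*}^2\big]
\le\lambda\eps\Big[2\theta-\frac\omega2\norm{z-z^*}^2\Big].
\]
Let $\omega'=\min\{\omega/4,\kappa/2\}$, which does not depend on $\theta$. As $\lambda\eps\le1$,
\begin{equation}\label{eq:W}
\dot W\le\lambda\eps\big[2\theta-\omega'\norm{x-x^*}^2-\omega'\norm{u-u^*}^2\big].
\end{equation}
For large $t$ we have $W\le\norm{x-x^*}^2+\theta$, because $s\eps\to0$. Hence
\[
\dot W\le\lambda\eps\big[(2+\omega')\theta-\omega'W\big].
\]
Gronwall's lemma and $\int\lambda\eps=\infty$ give $\limsup E_{x^*}\le\limsup W\le(1+2/\omega')\theta$. Integrating \eqref{eq:W} shows that the upper limit of the weighted mean of $\norm{u-u^*}^2$ is at most $2\theta/\omega'$. Both claims follow as $\theta\to0$.
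\end{proof}

Setting (II) gives a method for \eqref{eq:P} with an arbitrary cocoercive $\opB$.

\begin{corollary}\label{cor:general}
Let \eqref{eq:P} be solvable, and put
\[
V_t(x)=\opA_{\eps(t)}(x)+\opD(x)+\eps(t)x+\beta(t)\opB(x).
\]
Let $(x^*,u^*)$ minimize $\norm x^2+\norm u^2$ subject to $u\in\opA(x)$ and $-u-\opD(x)\in\NC_{\scrC}(x)$. Suppose that Assumption~\ref{ass:params} holds in setting (II), and that \eqref{eq:gap} holds with $n^*=-u^*-\opD(x^*)$. Then every trajectory of
\[
\dot x=-\lambda V_t\big(x-\lambda V_t(x)\big)
\]
converges strongly to the solution $x^*$ of \eqref{eq:P}. If $\opD$ is $\eta$-cocoercive, the same is true for $\dot x=-\lambda V_t(x)$.
\end{corollary}

\begin{remark}
Write $d=\dist(y,\scrC)$, and suppose that $\inner{\opB(y),y-v}\ge\tau\min\{d,d^\rho\}$ for all $y\in\scrH$ and $v\in\scrC$, with $\tau>0$ and $\rho>1$. Since $\inner{n,y-v}\le\norm nd$, we get $\Gamma_{\beta/2}(v,n)=O(\beta^{-1/(\rho-1)})$. The choice
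\[
\beta(t)=\sqrt{1+t},\qquad\eps(t)=\frac1{\log(2+t)},\qquad\lambda(t)=\frac1{2\Lambda(t)}
\]
then satisfies the hypotheses of Corollary~\ref{cor:general} for all $\tau$ and $\rho$ at once.
\end{remark}

\section{Necessity of the balanced scaling}\label{sec:necessity}

We return to the field \eqref{eq:Vold}, with $\opB=\Id-\Pi_{\scrC}$ throughout this section. The averaged trajectory is
\[
\bar x(t)\eqdef\frac{\int_0^t\lambda x}{\int_0^t\lambda}.
\]

\begin{assumption}\label{ass:schedule}
The functions $\lambda>0$, $\beta>0$ and $\eps\ge0$ are locally absolutely continuous, and:
\begin{itemize}
\item[(i)] $\eps$ is non-increasing with limit $0$, and $\beta$ is non-decreasing with limit $\infty$;
\item[(ii)] $\lambda(\eps+\beta)\le1-\kappa$ on $\R_{\ge0}$, for some $\kappa>0$;
\item[(iii)] $c\eqdef\lim_{t\to\infty}\eps(t)\beta(t)$ exists in $[0,\infty]$.
\end{itemize}
\end{assumption}

Note that $\lambda\le1/\beta\to0$, and that the pure penalty case $\eps\equiv0$ is allowed.

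\subsection{Least-norm selection forces divergence}

Let $e=(1,0)$ and $\scrC=[0,1]\times\{0\}\subset\R^2$. Let $\frM$ be the set of maximally monotone operators $\opA$ on $\R^2$ with $\dom(\opA)\subset\R\times\R_{\ge0}$ and $0\in\opA(e)$. For each of them, $e\in\zer(\opA+\NC_{\scrC})$.

By Minty's theorem, the resolvents of these operators are exactly the firmly nonexpansive maps $\R^2\to\R\times\R_{\ge0}$ that fix $e$. This set of maps is convex, and on it pointwise and locally uniform convergence coincide. We give $\frM$ the corresponding topology, which is compact and metrizable by the Arzel\`a--Ascoli theorem.

\begin{theorem}\label{th:baire}
Let $X_t:\frM\to\R^2$ be continuous maps, indexed by $t>0$ or by the positive integers. Suppose that $X_t(\opA)\to\Pi_{\zer(\opA+\NC_{\scrC})}(0)$ as $t\to\infty$ whenever $\opA+\NC_{\scrC}$ is maximally monotone. Then, for all $\opA$ in a dense $G_\delta$ subset of $\frM$, we have $\zer(\opA+\NC_{\scrC})=\{e\}$, while every point of $\scrC$ is a cluster point of $X_t(\opA)$ as $t\to\infty$.
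\end{theorem}

\begin{proof}
\emph{Step 1: generic uniqueness.} Let $\ell=\{1\}\times\R_{\le0}$. For $\opA\in\frM$ and $q\in\ell$,
\[
\norm{\res_{\opA}(q)-e}^2\le\inner{\res_{\opA}(q)-e,q-e}\le0.
\]
So $\res_{\opA}(q)=e$, and $\gr(\opA)$ contains $S_0\eqdef\{(e,(0,-k)):k\ge0\}$.

Let $\frM_+$ consist of those $\opA$ whose resolvent maps $\R^2\setminus\ell$ into $\R\times\R_{>0}$. It is a $G_\delta$ set, since $\R^2\setminus\ell$ is $\sigma$-compact. It is also dense. Indeed, if $K$ is the closed unit disc centered at $(1,1)$, then $(1-\theta)\res_{\opA}+\theta\Pi_K$ is the resolvent of an element of $\frM_+$ for every $\theta\in(0,1)$. For $\opA\in\frM_+$ we have $\dom(\opA)\cap\scrC=\{e\}$, so the solution is unique.

\emph{Step 2: every selection occurs densely.} Fix $\tau\in[0,1]$. Let $\frM_\tau$ be the set of $\opA\in\frM$ such that $\opA+\NC_{\scrC}$ is maximally monotone and has least-norm zero $\tau e$. To prove that $\frM_\tau$ is dense, take $\opA\in\frM_+$ and finitely many points $q_i\in\R^2$. We find $\opA'\in\frM_\tau$ with $\res_{\opA'}(q_i)=\res_{\opA}(q_i)$ for all $i$.

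Let $S_1$ consist of the pairs $(\res_{\opA}(q_i),q_i-\res_{\opA}(q_i))$ with $q_i\notin\ell$. Write them as $((x_i,h_i),(a_i,b_i))$, and note that $h_i>0$. Put $\psi(x)=\min\{x-\tau,0\}$ and
\[
S_2=\big\{\big((x,0),(\psi(x),-N)\big):0\le x\le1\big\}.
\]
The set $S_0\cup S_1$ is monotone because it lies in $\gr(\opA)$. The set $S_0\cup S_2$ is monotone because $\psi$ is non-decreasing and $\psi(1)=0$. For $N$ large enough,
\[
(x_i-x)(a_i-\psi(x))+h_i(b_i+N)\ge0\qquad\text{for all $i$ and all }x\in[0,1].
\]
Then $S_0\cup S_1\cup S_2$ is monotone. Let $\opA'$ be a maximally monotone extension.

Monotonicity against $S_0$, with $k\to\infty$, shows that $\dom(\opA')\subset\R\times\R_{\ge0}$. Thus $\opA'\in\frM$, and its resolvent has the required values. Moreover, $\opA'+\NC_{\scrC}$ is a monotone extension of
\[
(x,h)\mapsto(\psi(x),0)+\NC_{\scrC}(x,h),
\]
which is maximal by Fact~\ref{fact:sum}. The two operators therefore coincide, and their zero set is $[\tau,1]\times\{0\}$. Hence $\opA'\in\frM_\tau$.

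\emph{Step 3: conclusion.} For rational $\tau\in[0,1]$ and integer $j\ge1$, the set
\[
\{\opA\in\frM:\ \norm{X_t(\opA)-\tau e}<1/j\text{ for some }t\ge j\}
\]
is open and contains $\frM_\tau$. By Baire's theorem, the intersection of all these sets with $\frM_+$ is a dense $G_\delta$ set.
\end{proof}

\begin{corollary}\label{cor:over}
Let Assumption~\ref{ass:schedule} hold with $c=\infty$ and $\int_0^\infty\lambda\eps=\infty$. For either system, there is a problem in $\R^2$ with $\opD=0$, compact $\scrC$ and a unique solution, for which the averaged trajectory issued from $0$ does not converge.
\end{corollary}

\begin{proof}
Let $X_t(\opA)=\bar x(t)$. For $(v,n)\in\gr(\NC_{\scrC})$ and $y\in\R^2$,
\[
\inner[\big]{n-\tfrac\beta2\opB(y),y-v}\le\inner{n,\opB(y)}-\tfrac\beta2\norm{\opB(y)}^2\le\frac{\norm n^2}{2\beta}=o(\eps).
\]
By Theorem~\ref{th:main} in setting (III), $X_t(\opA)$ tends to the least-norm solution whenever the problem is qualified.

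To check continuity, let $\opA_j\to\opA$ in $\frM$ and $(q,a)\in\gr(\opA)$. Then $q_j=\res_{\opA_j}(q+a)\to q$ and $a_j=q+a-q_j\to a$. Since $\res_{\lambda\opA_j}(q_j+\lambda a_j)=q_j$, it follows that $\res_{\lambda\opA_j}\to\res_{\lambda\opA}$ pointwise for every $\lambda>0$. All these resolvents are nonexpansive and fix $e$. Dominated convergence and Gronwall's lemma now give locally uniform convergence of the trajectories. Theorem~\ref{th:baire} applies.
\end{proof}

\subsection{Weak or absent Tikhonov regularization}

In the remaining examples, $\scrH=\R^d\times\R$, $\scrC=\R^d\times\{0\}$ and $\opD=0$. Write the state as $X=(x,h)$, and put $p=(\xi,\upsilon)$. Both systems take the form
\begin{equation}\label{eq:coords}
(\xi,\upsilon)=\res_{\lambda\opA}\big((1-\lambda\eps)x,\ (1-\lambda\eps-\lambda\beta)h\big),\qquad
\dot x=\rho_1(\xi-x),\qquad\dot h=\rho_2(\upsilon-h).
\end{equation}
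Here $\rho_1=\rho_2=1$ for \eqref{eq:FB}, while $\rho_1=1-\lambda\eps$ and $\rho_2=1-\lambda\eps-\lambda\beta$ for \eqref{eq:FBF}. In both cases $\rho_1,\rho_2\in[\kappa,1]$.

\begin{proposition}\label{prop:under}
Let Assumption~\ref{ass:schedule} hold with $c=0$ and $\int_0^\infty\lambda/\beta=\infty$. Take $d=1$ and
\[
\opA(x,h)=(-he^{-x},-e^{-x})+\NC_{\R\times\R_{\ge0}}(x,h).
\]
Every point of $\scrC$ solves \eqref{eq:P}, but the trajectory issued from $0$ satisfies $x(t)\to+\infty$.
\end{proposition}

\begin{proof}
The function $he^{-x}$ is convex-concave on $\R\times\R_{\ge0}$, so $\opA$ is maximally monotone by Fact~\ref{fact:sum}. Clearly $\opA+\NC_{\scrC}=\NC_{\scrC}$. The resolvent equations are
\[
\xi=(1-\lambda\eps)x+\lambda\upsilon e^{-\xi},\qquad\upsilon=\max\{0,\ (1-\lambda\eps-\lambda\beta)h+\lambda e^{-\xi}\}.
\]
Since $\upsilon\ge0$, the functions $h$, $x$ and $\xi$ stay nonnegative. Hence
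\[
\dot x=\rho_1\lambda(\upsilon e^{-\xi}-\eps x),\qquad\dot h=\rho_2\lambda\big(e^{-\xi}-(\eps+\beta)h\big).
\]
With $H=1/\beta(0)$ we obtain $h\le H$, $\lambda\le H$, $\kappa h\le\upsilon\le2H$ and $\xi\le x+2H^2$.

Fix $R>0$ and put $b=\exp(-R-2H^2)$. At all large times with $x(t)\le R$, we have $\dot x\ge\lambda(\kappa^2bh-\eps R)$ and $\dot h\ge\lambda(\kappa b-2\beta h)$. Therefore
\[
\dot x+\frac{\kappa^2b}{2\beta}\dot h\ge\frac\lambda\beta\Big(\frac{\kappa^3b^2}2-\eps\beta R\Big)\ge\frac{\kappa^3b^2}4\,\frac\lambda\beta.
\]
Integration by parts gives $\int_s^t\dot h/\beta\le H/\beta(s)$. Thus, if $s$ is large and $x\le R$ on $[s,t]$,
\[
x(t)\ge x(s)-1+\frac{\kappa^3b^2}4\int_s^t\frac\lambda\beta.
\]
It follows that $x$ exceeds $R$ at arbitrarily large times, and then never falls below $R-1$. Since $R$ is arbitrary, the claim follows.
\end{proof}

The next result is proved in Appendix~\ref{sec:appendix}.

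\begin{proposition}\label{prop:ergodic}
Let $\scrC=\R^2\times\{0\}\subset\R^3$. In each of the following cases there is a maximally monotone $\opA$ with $0\in\zer(\opA+\NC_{\scrC})$, such that the orbit issued from $(1,0,0)$ is bounded and its $\lambda$-weighted averages do not converge:
\begin{itemize}
\item[(a)] the system \eqref{eq:FB} or \eqref{eq:FBF}, under Assumption~\ref{ass:schedule}, with $\int_0^\infty\lambda=\infty$ and $\int_0^\infty\lambda(\eps+1/\beta)<\infty$;
\item[(b)] Passty's iteration $X_{k+1}=\Pi_{\scrC}\res_{\lambda_k\opA}(X_k)$, for any given positive sequence $(\lambda_k)\in\ell^2\setminus\ell^1$.
\end{itemize}
\end{proposition}

\subsection{Characterization of the convergent regimes}

\begin{theorem}\label{th:iff}
Let Assumption~\ref{ass:schedule} hold, and consider \eqref{eq:FB} or \eqref{eq:FBF} with $\opB=\Id-\Pi_{\scrC}$. The following statements are equivalent.
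\begin{itemize}
\item[(a)] $0<c<\infty$ and $\int_0^\infty\lambda\eps\dif t=\infty$.
\item[(b)] For every solvable problem \eqref{eq:P} in every Hilbert space, every trajectory converges strongly to a solution.
\item[(c)] For every solvable problem \eqref{eq:P} with $\dim\scrH\le3$ and $\opD=0$, every averaged trajectory converges to a solution.
\end{itemize}
In that case, the limit is the first component of the unique minimizer of $\norm x^2+\frac1c\norm u^2$ subject to $u\in\NC_{\scrC}(x)$ and $-u\in\opA(x)+\opD(x)$.
\end{theorem}

\begin{proof}
Under (a), Assumption~\ref{ass:params} holds in setting (I). Theorem~\ref{th:main} gives (b) and identifies the limit. Since $\int\lambda=\infty$, (c) follows as well.

Suppose that (a) fails. If $\int\lambda<\infty$, take $\scrH=\scrC=\R$, $\opA=\Id$, $\opD=0$ and $x(0)=1$. Then $\dot x=-\rho_1\lambda\frac{1+\eps}{1+\lambda}x$. Both $x$ and $\bar x$ stay bounded away from the solution $0$, so (b) and (c) fail.

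If $\int\lambda=\infty$, then (b) implies (c), and it suffices to refute (c). When $\int\lambda(\eps+1/\beta)<\infty$, use Proposition~\ref{prop:ergodic}(a). When this integral is infinite, the failure of (a) excludes $0<c<\infty$. If $c=\infty$, then $\int\lambda\eps=\infty$ and Corollary~\ref{cor:over} applies. If $c=0$, then $\int\lambda/\beta=\infty$ and Proposition~\ref{prop:under} applies.
\end{proof}

\begin{remark}
Take $\eps(t)=(1+t)^{-r}$, $\beta(t)=(1+t)^s$ and $\lambda=1/(3\beta)$, with $r,s>0$. The dynamics solve every solvable problem exactly when $r=s\le\frac12$.
\end{remark}

\section{Applications}\label{sec:applications}

\subsection{Sums and compositions with linear operators}

Let $\opG_i$ be maximally monotone on Hilbert spaces $\scrG_i$, and let $L_i:\scrH\to\scrG_i$ be bounded and linear. Consider
\begin{equation}\label{eq:composite}
0\in\opA(x)+\opD(x)+\sum_{i=1}^mL_i^*\opG_i(L_ix).
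\end{equation}
Apply Theorem~\ref{th:main} with $\opA_0=\opA$, $\opB_0=0$, $\opG=\prod_i\opG_i$, $L=(L_i)_i$ and $\delta=\eps$.

\begin{corollary}
Let $\eps(t)=(1+t)^{-1/2}$ and $\lambda=1/(2\Lambda)$, and put
\[
V_t(x)=\opD(x)+\eps(t)x+\sum_{i=1}^mL_i^*(\opG_i)_{\eps(t)}(L_ix).
\]
If \eqref{eq:composite} has a solution, every trajectory of \eqref{eq:FB} or \eqref{eq:FBF} converges strongly to a solution.
\end{corollary}

These dynamics evolve in $\scrH$ alone, and use each resolvent separately. Normal cones $\opG_i$ give multiple penalty terms. The choice $\opG_1=\NC_{\{b\}}$, $L_1=K$ gives the term $\eps^{-1}K^*(Kx-b)$, and covers Example~\ref{ex:inverse} under the source condition. The range of $K$ need not be closed.

\subsection{Resolvent splitting without lifting}

Let $\opA_1,\dots,\opA_m$ be maximally monotone on $\scrH$. Ryu \cite{Ryu} showed that no stationary resolvent splitting on $\scrH$ encodes the zeros of a general sum of three operators. Malitsky and Tam \cite{MT} showed that a stationary splitting using each resolvent once per iteration needs $m-1$ copies of $\scrH$. With balanced vanishing parameters, one copy suffices.

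Given $x_0\in\scrH$, iterate
\begin{equation}\label{eq:product}
y_{k,0}=(1-\lambda_k^2)x_k,\qquad y_{k,i}=\res_{\lambda_k\opA_i}(y_{k,i-1})\quad(1\le i\le m),\qquad x_{k+1}=y_{k,m}.
\end{equation}
Put $u_{k,i}=(y_{k,i-1}-y_{k,i})/\lambda_k\in\opA_i(y_{k,i})$. When all the operators are normal cones, \eqref{eq:product} is Halpern's iteration \cite{Halpern,Wittmann} for a product of projections. The weights in the last part of the next theorem follow Sabach and Shtern \cite{SS}.

\begin{theorem}\label{th:product}
Suppose that $\zer(\opA_1+\dots+\opA_m)\ne\varnothing$. Let $\lambda_k\in(0,1]$ be non-increasing, with $\lambda_k\to0$ and $\sum_k\lambda_k^2=\infty$. Then $x_k$ converges strongly to some $x^*\in\zer(\opA_1+\dots+\opA_m)$.

If $\lambda_k^2=2/(k+2)$, then also $u_{k,i}\to u_i^*\in\opA_i(x^*)$ strongly, with $\sum_iu_i^*=0$, and
\[
\norm[\Big]{\sum_{i=1}^mu_{k,i}}+\max_i\norm{y_{k,i}-x_k}=O(k^{-1/2}).
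\]
\end{theorem}

\begin{proof}
For $u\in\scrH^m$ put $\Sigma u=\sum_iu_i$ and $(Mu)_i=\sum_{j\le i}u_j$. Then
\begin{equation}\label{eq:M}
\inner{Mu,u}=\tfrac12\norm u^2+\tfrac12\norm{\Sigma u}^2.
\end{equation}
The Kuhn--Tucker operator is $\opT(x,u)=\{\Sigma u\}\times\prod_i(\opA_i^{-1}(u_i)-x)$. The bounded linear map $(x,u)\mapsto(x,Mu)$ is strongly monotone. By Stampacchia's theorem, there is a unique $z^*=(x^*,u^*)\in\scrZ$ such that $r\eqdef(x^*,Mu^*)\in-\NC_{\scrZ}(z^*)$. With $b_k=y_{k,0}$ and $z_k=(b_k,u_k)$, the iteration reads
\begin{equation}\label{eq:discrete}
(\Sigma u_k,-\lambda_kMu_k)\in\opT(z_k),\qquad x_{k+1}=b_k-\lambda_k\Sigma u_k.
\end{equation}

\emph{Step 1: energy estimate.} Let $(\zeta,w)\in\gr(\opT)$ with $\zeta=(v,\nu)$. Monotonicity and \eqref{eq:M} give
\begin{equation}\label{eq:mon}
\inner{\Sigma u_k,b_k-v}\ge\inner{w,z_k-\zeta}+\lambda_k\Big[\inner{M\nu,u_k-\nu}+\tfrac12\norm{u_k-\nu}^2+\tfrac12\norm{\Sigma u_k-\Sigma\nu}^2\Big].
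\end{equation}
Expanding the square, we deduce
\begin{equation}\label{eq:dE}
\begin{aligned}
\tfrac12\norm{x_{k+1}-v}^2\le{}&\tfrac12\norm{b_k-v}^2-\lambda_k\inner{w,z_k-\zeta}\\
&-\lambda_k^2\Big[\inner{M\nu,u_k-\nu}+\tfrac12\norm{u_k-\nu}^2-\inner{\Sigma\nu,\Sigma u_k}\Big].
\end{aligned}
\end{equation}
At $(\zeta,w)=(z^*,0)$ we have $\Sigma\nu=0$, and \eqref{eq:dE} implies
\[
\norm{x_{k+1}-x^*}^2\le(1-\lambda_k^2)\norm{x_k-x^*}^2+\lambda_k^2\norm r^2.
\]
So $(x_k)$ and $(b_k)$ are bounded.

\emph{Step 2: strong convergence.} Put $E_v^k=\frac12\norm{x_k-v}^2$. By boundedness,
\[
\tfrac12\norm{b_k-v}^2=E_v^k-\lambda_k^2\inner{b_k,b_k-v}+O(\lambda_k^4).
\]
The bracket in \eqref{eq:dE} is bounded below as a function of $u_k$. Hence
\begin{align*}
E_{x^*}^{k+1}-E_{x^*}^k&\le\lambda_k^2\big[-\inner{r,z_k-z^*}-\tfrac12\norm{z_k-z^*}^2+o(1)\big],\\
E_v^{k+1}-E_v^k&\le\lambda_k\big[-\inner{w,z_k-\zeta}+o(1)\big].
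\end{align*}
Fix $\theta\in(0,\frac14]$, take $s,\zeta,w$ from Lemma~\ref{lem:support}, and set $W_k=E_{x^*}^k+s\lambda_kE_v^k$. We have $\lambda_{k+1}\le\lambda_k$ and $W_k=\frac12\norm{b_k-x^*}^2+o(1)$. Thus, for large $k$,
\[
W_{k+1}-W_k\le\lambda_k^2\big[2\theta-\tfrac14\norm{z_k-z^*}^2\big]\le\lambda_k^2\big[3\theta-\tfrac12W_k\big].
\]
Therefore $\limsup E_{x^*}^k\le\limsup W_k\le6\theta$. Letting $\theta\to0$ proves that $x_k\to x^*$.

\emph{Step 3: the rate.} Let $\lambda_k^2=2/(k+2)$ and $d_k=\norm{x_{k+1}-x_k}$. Below, $k\ge1$, and $C,C'$ denote constants that depend only on the problem and on $x_0$. From \eqref{eq:discrete} we get $\lambda_k\norm{\Sigma u_k}\le d_k+C/k$. From \eqref{eq:mon} we get
\begin{equation}\label{eq:ubound}
\tfrac12\norm{u_k-u^*}^2+\inner{Mu^*,u_k-u^*}\le\lambda_k^{-1}\norm{\Sigma u_k}\,\norm{b_k-x^*}.
\end{equation}
Hence $\norm{u_k}^2\le C(1+kd_k)$.

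Put $\Delta b=b_{k+1}-b_k$, $\Delta u=u_{k+1}-u_k$ and $l_k=\lambda_k-\lambda_{k+1}\le\lambda_k/(2k)$. Monotonicity between $z_k$ and $z_{k+1}$, together with \eqref{eq:M} and Young's inequality, gives
\[
\inner{\Sigma\Delta u,\Delta b}\ge\inner{\lambda_{k+1}M\Delta u-l_kMu_k,\Delta u}
\ge\frac{\lambda_{k+1}}2\norm{\Sigma\Delta u}^2-\frac{l_k^2}{2\lambda_{k+1}}\norm{Mu_k}^2.
\]
Since $x_{k+2}-x_{k+1}=\Delta b-\lambda_{k+1}\Sigma\Delta u+l_k\Sigma u_k$, it follows that
\[
d_{k+1}\le\big(\norm{\Delta b}^2+l_k^2\norm{Mu_k}^2\big)^{1/2}+\frac{d_k}{2k}+\frac C{k^2}.
\]
Suppose that $d_k\le N/k$ for some $N\ge1$. Then $l_k^2\norm{Mu_k}^2\le CN/k^3$, and
\[
\norm{\Delta b}\le a\eqdef\frac{k+1}{k+3}\,\frac Nk+\frac C{k^2},\qquad\text{where }a\ge\frac N{2k}.
\]
Use $\sqrt{a^2+t}\le a+t/(2a)$. For $k\ge21$ we obtain
\[
d_{k+1}\le\frac Nk\Big(\frac{k+1}{k+3}+\frac1{2k}\Big)+\frac{C'}{k^2}\le\frac Nk\Big(1-\frac5{4k}\Big)+\frac{C'}{k^2}.
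\]
The right-hand side is at most $N/(k+1)$ when $N\ge4C'$. By induction, with $N=\max\{1,4C',21d_{21}\}$, we get $d_k=O(1/k)$. Thus $\norm{\Sigma u_k}=O(\lambda_k)$ and $(u_k)$ is bounded, which proves the rate.

\emph{Step 4: the multipliers.} By \eqref{eq:discrete} and Fact~\ref{fact:max}, every weak cluster point $\bar u$ of $(u_k)$ satisfies $(x^*,\bar u)\in\scrZ$. The definition of $z^*$ then gives $\inner{Mu^*,\bar u-u^*}\ge0$. The right-hand side of \eqref{eq:ubound} tends to zero, so $u_k\to u^*$.
\end{proof}

\section{Conclusion}

Penalty dynamics can solve every solvable problem, with no qualification, when the quadratic penalty and the Tikhonov term are balanced. Among the schedules of Assumption~\ref{ass:schedule}, this balance is also necessary. Least-norm selection must be given up in exchange, by these dynamics and by any other method that depends continuously on the data.

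Our classification leaves out schedules for which $\eps\beta$ has no limit. For a general cocoercive penalty, we still rely on the gap condition \eqref{eq:gap}. We also do not know whether the rate $O(k^{-1/2})$ is optimal among splittings that keep a single vector between iterations.

\appendix

\section{Proof of Proposition~\ref{prop:ergodic}}\label{sec:appendix}

We make the trajectory imitate successive projections onto slowly turning lines. Such projections are a standard source of counterexamples; see \cite{Hundal}. Here they must be produced by one fixed operator, and the height above $\scrC$ will determine which line is active. Steps 1--4 prove (a), and Step 5 proves (b).

\medskip\noindent\textbf{Step 1: The operator.}
Let $e_0=(1,0)$, and obtain $e_j$ by rotating $e_{j-1}$ through the angle $1/(j+1)$. The sequence $(e_j)$ accumulates at both $e_0$ and $-e_0$, and
\[
\pi_j\eqdef\prod_{i=1}^j\cos\frac1{i+1}\ge1-\frac12\sum_{i\ge2}\frac1{i^2}>\frac12.
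\]
Let $P_j$ be the orthogonal projection of $\R^2$ onto $e_j^\perp$. For positive numbers $a_j$ and $h_j$ to be chosen, with $\sum_{j\ge1}a_j\le1$, put
\[
g_j(h)=\frac{a_jh}{h+h_j},\qquad Q(h)=\sum_{j\ge1}g_j(h)P_j\qquad(h>0).
\]
Each $g_j$ is increasing and concave, with $g_j'(h)\le a_j/h$. Moreover,
\begin{equation}\label{eq:g}
g_j(h)\le\min\{a_j,\ a_jh/h_j\},\qquad g_j(h)\ge a_j/2\quad\text{if }h\ge h_j.
\end{equation}
The function $h+\frac12\inner{Q(h)x,x}$ is $C^1$ and convex-concave on $U=\R^2\times\R_{>0}$. Its saddle operator
\[
F(x,h)=\big(Q(h)x,\ -1-\tfrac12\inner{Q'(h)x,x}\big)
\]
is therefore continuous and monotone on $U$.

Let $\opA$ be any maximally monotone extension of $F$. Since $U$ is open and $F$ is continuous, $\opA=F$ on $U$. Comparing with a point of $U$ that has the same $x$ and a larger height shows that every value of $\opA$ has last coordinate at most $-1$. Finally, $F(0,h)=(0,-1)$ and $\gr(\opA)$ is closed. Hence $(0,-1)\in\opA(0)$, and $0\in\zer(\opA+\NC_{\scrC})$.

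\medskip\noindent\textbf{Step 2: Estimates that do not depend on $a_j$ and $h_j$.}
We use the notation \eqref{eq:coords}, with $X(0)=(e_0,0)$. By Step 1, $\upsilon\ge(1-\lambda\eps-\lambda\beta)h+\lambda$. It follows that $h\ge0$ and $\upsilon\ge\lambda$ at all times. In particular $p\in U$, and
\begin{equation}\label{eq:xi}
\xi=(\Id+\lambda Q(\upsilon))^{-1}(1-\lambda\eps)x.
\end{equation}

Let $Y=X$ for \eqref{eq:FB}, and $Y=p$ for \eqref{eq:FBF}. By \eqref{eq:incl} and $(0,-1)\in\opA(0)$,
\[
\inner{\dot X,X}\le\lambda\upsilon-\lambda\inner{V_t(Y),p}+\inner{\dot X,X-p}.
\]
Here $V_t$ is a diagonal matrix with $0\le\lambda V_t\le\Id$. For \eqref{eq:FBF}, the last term is nonpositive. For \eqref{eq:FB}, it equals $-\norm{p-X}^2$, and
\[
\lambda\inner{V_t(p-X),p}\le\tfrac\lambda4\inner{V_t(p),p}+\norm{p-X}^2.
\]
In both cases,
\[
\inner{\dot X,X}\le\lambda\upsilon-\tfrac34\lambda\beta\upsilon^2\le\lambda/\beta-\tfrac12\lambda\beta\upsilon^2.
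\]
Put $R^2=1+2\int_0^\infty\lambda/\beta$. Integration and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:apriori}
\norm{X(t)}\le R,\qquad\int_t^\infty\lambda\upsilon\le\varrho(t)\eqdef R\Big(\int_t^\infty\frac\lambda\beta\Big)^{1/2}\longrightarrow0.
\end{equation}

For positive semidefinite matrices $S$ and $S'$, we have $\norm{(\Id+S)^{-1}-(\Id+S')^{-1}}\le\norm{S-S'}$. Thus \eqref{eq:xi} shows that, for every $j$,
\begin{equation}\label{eq:stage}
\dot x=-\gamma_jP_jx+f_j,\qquad
\gamma_j=\frac{\rho_1\lambda g_j(\upsilon)}{1+\lambda g_j(\upsilon)},\qquad
\norm{f_j}\le R\lambda\Big(\eps+\sum_{i\ne j}g_i(\upsilon)\Big).
\end{equation}

\medskip\noindent\textbf{Step 3: Choice of the scales.}
Put $\tau(t)=\int_0^t\lambda$, $b_0=\exp(-\int_0^\infty\lambda\eps)$ and $\chi_j=2^{-j}b_0/(20R)$ for $j\ge0$. Choose $t_0$ such that $\lambda\le1$ on $[t_0,\infty)$ and $\int_{t_0}^\infty\lambda\eps\le\chi_1$. Given $t_{j-1}$, make the following choices in order:
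\begin{enumerate}
\item $a_j=\chi_j/(1+\tau(t_{j-1}))$;
\item $s_j>t_{j-1}$ such that $\exp\big(-\frac\kappa4a_j(\tau(s_j)-\tau(t_{j-1}))\big)\le\chi_j$;
\item $h_j=\min_{[0,s_j]}\lambda$;
\item $t_j>s_j$ such that
\[
\tau(s_j)\le\frac{\tau(t_j)}j,\qquad\int_{t_j}^\infty\lambda\eps\le\chi_{j+1},\qquad\varrho(t_j)\sum_{i\le j}\frac{a_i}{h_i}\le\chi_{j+1}.
\]
\end{enumerate}
These choices depend only on $\lambda$, $\eps$ and $\beta$, and they determine $F$.

\medskip\noindent\textbf{Step 4: Divergence of the averages.}
By \eqref{eq:g}, \eqref{eq:apriori} and $\sum_{i>j}\chi_i=\chi_j$,
\[
\int_{t_{j-1}}^{t_j}\norm{f_j}\le R\Big(\int_{t_{j-1}}^\infty\lambda\eps+\varrho(t_{j-1})\sum_{i<j}\frac{a_i}{h_i}+\tau(t_j)\sum_{i>j}a_i\Big)\le3R\chi_j.
\]
On $[t_{j-1},s_j]$ we have $\upsilon\ge\lambda\ge h_j$, so $\gamma_j\ge\kappa\lambda a_j/4$. Variation of constants in \eqref{eq:stage} gives
\begin{equation}\label{eq:proj}
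\norm{x(t)-(\Id-P_j)x(t_{j-1})}\le4R\chi_j\qquad\forall t\in[s_j,t_j].
\end{equation}

On $[0,t_0]$, equation \eqref{eq:xi} gives $\norm{\dot x+\rho_1\lambda\eps x}\le R\lambda\sum_ia_i$. Hence $\norm{x(t_0)-be_0}\le R\chi_0$ for some $b\in[b_0,1]$. Since $(\Id-P_j)e_{j-1}=\cos(\frac1{j+1})e_j$, induction using \eqref{eq:proj} yields
\[
\norm{x(t)-b\pi_je_j}\le5R\chi_0=\frac{b_0}4\qquad\forall t\in[s_j,t_j].
\]
The interval $[0,s_j]$ carries at most a fraction $1/j$ of the weight up to time $t_j$. Therefore
\[
\norm{\bar x(t_j)-b\pi_je_j}\le\frac{b_0}4+\frac{2R}j.
\]
As $b\pi_j\ge b_0/2$, the sequence $\inner{\bar x(t_j),e_0}$ has upper limit at least $b_0/4$ and lower limit at most $-b_0/4$. This proves (a).

\medskip\noindent\textbf{Step 5: Passty's iteration.}
Take $\opA$ as in Step 1. Write $X_k=(x_k,0)$ and $\res_{\lambda_k\opA}(X_k)=(x_{k+1},\upsilon_k)$. As before, $\upsilon_k\ge\lambda_k$ and $x_{k+1}=(\Id+\lambda_kQ(\upsilon_k))^{-1}x_k$. Since $\res_{\lambda_k\opA}(0,-\lambda_k)=0$, nonexpansiveness gives
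\[
\norm{x_{k+1}}^2+\upsilon_k^2\le\norm{x_k}^2+\lambda_k^2.
\]
With $R^2=1+\sum_k\lambda_k^2$, we obtain $\norm{x_k}\le R$ and
\[
\sum_{l\ge k}\lambda_l\upsilon_l\le\varrho(k)\eqdef R\Big(\sum_{l\ge k}\lambda_l^2\Big)^{1/2}\longrightarrow0.
\]
Moreover, \eqref{eq:stage} holds with $x_{k+1}-x_k$ in place of $\dot x$, with $\eps=0$ and $\rho_1=1$. These are all the estimates used in Steps 3 and 4. Those steps now apply with $\kappa=1$, integer times, sums in place of integrals, and the inequality $0\le1-\gamma\le e^{-\gamma}$ for $\gamma\in[0,1]$. This proves (b).\qed

\end{document}
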